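# A SHORT PROOF OF NOVAK'S LOWER BOUND FOR SAMPLE MAXIMUM ESTIMATION

Claude

*Autonomous unpublished manuscript*

We give a one-paragraph proof of Novak's lower bound for the sup-norm error in estimating the distribution function of the maximum of an i.i.d. sample from an unrestricted distribution. For estimators that are distribution functions, as in Novak's theorem, the proof gives better constants and covers every sample size. A second short argument gives the bound along a subsequence for estimators that are arbitrary real functions.

*Mathematics Subject Classification.* Primary 62G32.

*Key words and phrases.* Sample maximum, inconsistency, lower bounds.

## 1. Introduction

Let $X, X_1, X_2,\dots$ be independent random variables with an unknown common distribution function (d.f.) $F$. The maximum

$$M_n=\max_{1\le i\le n}X_i$$

has d.f. $F^n$, and we ask how well $F^n$ can be recovered from $X_1,\dots,X_n$ when nothing is assumed about $F$.

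As in Novak [5], an *estimator* is a sequence of rules, the $n$th of which assigns a d.f. $\hat F_n(\cdot)=\hat F_n(\cdot,X_1,\dots,X_n)$ to each sample of size $n$. Its error is $\|\hat F_n-F^n\|=\sup_x|\hat F_n(x)-F^n(x)|$.

We quote two earlier bounds as they are stated in [5]. Beirlant & Devroye [3] showed that each estimator admits a d.f. $F$ with

$$\limsup_{n\to\infty}\mathbb E_F\|\hat F_n-F^n\|\ge 1/(2e^3). \tag{1}$$

Allowing $F$ to depend on $n$, Novak [6] obtained

$$\sup_F\,\mathbb P_F\big(\|\hat F_n-F^n\|\ge 1/4\big)\ge 1/4\qquad(n\ge1). \tag{2}$$

The main theorem of [5] (Theorem 1 there) says that each estimator admits a single d.f. $F$ with

$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge 1/9\big)\ge 1/3. \tag{3}$$

The only earlier proof of (3) known to us is the one in [5]. It starts from a family of distributions, taken from [3], indexed by the binary digits of $t\in[0,1]$. It pairs parameters that differ in one digit, tunes the position of that digit to $n$, integrates a two-point bound over $t$, and extracts $F$ by Fatou's lemma. For the related problem of estimating the missing mass, Mossel & Ohannessian [4] prove inconsistency by induction and coupling in a similar family. Ayed et al. [1] do so with a Dirichlet prior and Fatou's lemma.

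In this note we prove (3) by constructing $F$ directly. The masses of its atoms are fixed in advance, and each new atom is placed further out than the estimator expects. No averaging, comparison of two distributions, or choice of a subsequence is needed.

## 2. Results

**Theorem 1.** *Let $c,p>0$ and $c+p<1$. For every estimator $\{\hat F_n\}$ whose values are d.f.s, there is a discrete d.f. $F$ such that*

$$\mathbb P_F\big(\|\hat F_n-F^n\|\ge c\big)\ge p\qquad\text{for all } n\ge1. \tag{4}$$

Taking $c=1/9$ and $p=1/3$ gives Novak's theorem (3). In fact, any $p<8/9$ may replace $1/3$. Taking $c=p=1/4$ gives (2) with one $F$ for all $n$. Moreover, (4) implies

$$\mathbb E_F\|\hat F_n-F^n\|\ge cp\qquad(n\ge1), \tag{5}$$

so the constant in (1) may be replaced by any number below $1/4$.

The proof of Theorem 1 uses the fact that a d.f. tends to $1$ at $+\infty$. Estimators in [5] are d.f.s by definition, but the argument there does not need this property. The next theorem recovers that extra generality, and also keeps the support of $F$ fixed.

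**Theorem 2.** *Let $0<c<1/2$, and for each $n$ let $\hat F_n$ assign an arbitrary function $\mathbb R\to\mathbb R$ to each sample of size $n$. Then there is a distribution on $\{1,2,\dots\}$ whose d.f. $F$ satisfies*

$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge c\big)\ge 1/2-c. \tag{6}$$

For $c=1/9$ the right-hand side is $7/18>1/3$. Thus either theorem alone implies (3).

**Remark 1.** It is conjectured in [5] that estimation can be arbitrarily slow if the only assumption on $F$ is

$$\lim_{x\to\infty}\mathbb P(X>x)/\mathbb P(X\ge x)=1. \tag{7}$$

The distribution (9) constructed for Theorem 1 satisfies (7). Indeed, the ratio equals $1$ off the atoms, and at the $n$th atom ($n\ge2$) it equals $(1-p^{1/n})/(1-p^{1/(n-1)})$, which tends to $1$. By (5), the conjecture holds in a strong form: under (7) alone, no estimator is even consistent. We claim nothing about the smaller class of distributions in a max-domain of attraction.

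**Remark 2.** For $1/2<c<1$, Theorem 1 fails if $p>1-c$. To see this, let $\hat F_n$ put mass $1/2$ at $m_n=\min_{i\le n}X_i$ and mass $1/2$ at $M_n$. With right-continuous d.f.s,

$$\|\hat F_n-F^n\|\le\max\{F(m_n-),\ 1/2,\ 1-F^n(M_n)\}.$$

If $Y$ has d.f. $H$, each of the events $\{H(Y-)\ge c\}$ and $\{1-H(Y)\ge c\}$ has probability at most $1-c$. Hence, for every $F$, the probability in (4) is at most $(1-c)^n+1-c$, which tends to $1-c$.

## 3. Proofs

Defeating a statistical procedure with a small mass placed far away is an idea that goes back at least to Bahadur & Savage [2]. Closest to our first proof is the work of Santhanam & Anantharam [7, Example 2 and Section 5] on insurance, where mass is placed beyond the finitely many bounds that a scheme predicts on a finite set of samples. Our second proof is a diagonal construction of a familiar kind; compare the induction in [4]. No result of these papers is used.

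Both proofs evaluate $F$ only between its atoms, so it does not matter whether d.f.s are taken to be left- or right-continuous.

**Proof of Theorem 1.** We choose points $a_1<b_1<a_2<b_2<\cdots$, starting from $a_1=1$. Given $a_1,\dots,a_n$, there are only finitely many samples of size $n$ with values among these points. Each of them yields a d.f. $\hat F_n$, and $p+c<1$, so there is $b_n>a_n$ such that

$$\hat F_n(b_n,x_1,\dots,x_n)\ge p+c\qquad\text{for all } x_1,\dots,x_n\in\{a_1,\dots,a_n\}. \tag{8}$$

Put $a_{n+1}=b_n+1$. Since $p^{1/n}$ increases to $1$, the formula

$$\mathbb P_F(X\le a_n)=p^{1/n}\qquad(n\ge1) \tag{9}$$

defines a distribution on $\{a_1,a_2,\dots\}$. For every $n$ we have $a_n<b_n<a_{n+1}$, and therefore

$$F^n(b_n)=\mathbb P_F(M_n\le a_n)=p.$$

On the event $\{M_n\le a_n\}$, which has probability $p$, inequality (8) gives $\hat F_n(b_n)-F^n(b_n)\ge c$. This proves (4). □

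**Proof of Theorem 2.** Put $q=1/2-c$, and suppose that (6) fails for every distribution on $\{1,2,\dots\}$. If $G$ is the d.f. of a distribution on $\{1,\dots,k\}$, then $G^n(k+\frac12)=1$, so

$$\mathbb P_G\big(\hat F_n(k+\tfrac12)\le 1-c\big)<q \tag{10}$$

for all large $n$.

We choose integers $0=n_0<n_1<n_2<\cdots$ recursively. Given $n_0,\dots,n_{k-1}$, let $G_k$ be the d.f. of the distribution on $\{1,\dots,k\}$ that satisfies

$$\mathbb P(X\le j)=(2q)^{1/n_j} \tag{11}$$

for $1\le j<k$. Take $n_k>n_{k-1}$ so that (10) holds with $G=G_k$ and $n=n_k$. The right-hand side of (11) increases to $1$, so imposing (11) for all $j\ge1$ defines a distribution on $\{1,2,\dots\}$. Let $F$ be its d.f.

Fix $k$, write $n=n_k$, and draw $X_1,\dots,X_n$ from $F$. The truncated values $\min(X_i,k)$ form a sample from $G_k$. The two samples coincide on the event $\{M_n\le k\}$, which has probability $2q$. By (10),

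$$\mathbb P_F\big(\hat F_n(k+\tfrac12)>1-c\big)>2q-q=q.$$

But $F^n(k+\frac12)=2q=1-2c$. Hence, at each sample size $n_k$, the error exceeds $c$ with probability greater than $q$. So $F$ satisfies (6), a contradiction. □

## References

1. F. Ayed, M. Battiston, F. Camerlenghi and S. Favaro (2018) *On consistent estimation of the missing mass.* — arXiv:1806.09712.
2. R.R. Bahadur and L.J. Savage (1956) *The nonexistence of certain statistical procedures in nonparametric problems.* — Ann. Math. Statist., v. 27, 1115–1122.
3. J. Beirlant and L. Devroye (1999) *On the impossibility of estimating densities in the extreme tail.* — Statist. Probab. Letters, v. 43, No 1, 57–64.
4. E. Mossel and M.I. Ohannessian (2015) *On the impossibility of learning the missing mass.* — arXiv:1503.03613.
5. S.Y. Novak (2009) *Lower bounds to the accuracy of sample maximum estimation.* — Theory Stoch. Process., v. 15 (31), No 2, 156–161.
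6. S.Y. Novak (2010) *Impossibility of consistent estimation of the distribution function of a sample maximum.* — Statistics, v. 44, No 1, 25–30.
7. N. Santhanam and V. Anantharam (2012) *Agnostic insurability of model classes.* — arXiv:1212.3866.
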